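\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Finite-time Lyapunov exponents of isotropic Gaussian products:
a short proof through the Toda equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Gamba's theorem on continuous products in a
connected real semisimple Lie group, driven by a centered Gaussian white
noise whose covariance is built from the Killing form and a Cartan
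involution. The theorem states that variables adapted to the Iwasawa
decomposition are again Gaussian, that they determine the finite-time
Lyapunov exponents up to $O(1/t)$, and that the shear factor freezes
exponentially fast. At finite time step, the noise seen from the Iwasawa
frame obeys the Toda equation and restarts at each step from independent
Gaussian data. Two terms of Taylor's formula and one trace then give the
statistics. No Jacobian, It\^o formula or diffusion generator is needed;
stochastic calculus enters only through the standard existence theorem
for the continuum limit.
\end{abstract}

\section{Introduction}

A linear system $\dot{\mathbf y}=X(t)\mathbf y$ with random coefficients
typically stretches vectors at an exponential rate. If $g(t)$ is its
evolution operator, the stretching up to time $t$ is recorded by the
singular values $e^{t\lambda_1(t)}\ge e^{t\lambda_2(t)}\ge\cdots$ of
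$g(t)$. The statistics of the finite-time Lyapunov exponents
$\lambda_i(t)$ is needed in the study of chaotic dynamics, disordered
systems and turbulent transport \cite{cpv,fgv}, where symmetries usually
confine $g(t)$ to a Lie group.

Gamba \cite{gamba}, extending joint work with Kolokolov \cite{gk},
treated all real semisimple groups at once, for the isotropic Gaussian
white noise defined by (\ref{F}) below. Let $g=kan$ be the Iwasawa
factorization into a rotation, a dilation and a shear. His main result is
that
\[
A=\dot a a^{-1},\qquad M=\Ad(a)(\dot n n^{-1})
\]
are independent Gaussian white noises, and that the mean of $A$ is
proportional to the half sum of the positive roots. From this he deduces
the freezing of $n(t)$ and the statistics of the exponents in finite
dimensional representations. Both parts are proved here in the same
generality (Theorems \ref{gauss} and \ref{lyap}).

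Three methods are in use for results of this kind. The first, followed in
Ref.~\cite{gamba}, changes variables in a path integral and extracts the
mean from a functional Jacobian. For real matrices it has been extended
to non-Gaussian noise by Il'yn, Kopyev, Sirota and Zybin
\cite{isz16,isz17,iksz}. The second is older, and goes back to the work
of Malliavin and Malliavin \cite{mm} on Brownian motion in symmetric
spaces; see Taylor \cite{taylor} and Liao \cite{liao94,liao04}. One
writes stochastic differential equations for $k,a,n$, converts them from
Stratonovich to It\^o form in a basis of root vectors, and recognizes the
rotated noise by L\'evy's characterization. The third identifies $an$
through its generator, using the formula for the Laplacian in
horospherical coordinates (see, \emph{e.g.}, Ref.~\cite{bougerol}). For
isotropic real matrices the limiting exponents were found in
Refs.~\cite{lejan,baxendale,newman}.

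The proof below replaces all this with ordinary calculus. A continuous
product is by definition a limit of products in which $X$ is constant on
time steps of length $\epsilon$. Before the limit is taken, the rotated
noise $Z=\Ad(k^{-1})X$ has three properties:
\emph{i)} $A+M=\pi Z$ for a fixed projection $\pi$;
\emph{ii)} its values at the beginning of the steps are independent and
exactly Gaussian;
\emph{iii)} inside a step it solves $\dot Z=[\pi Z,Z]$ and keeps its
norm. The fluctuations of $A$ and $M$ therefore come from the initial
value of $Z$ in each step. Their mean comes from its initial velocity,
whose average is a trace. The argument also bounds the error at finite
$\epsilon$. The freezing of the shear then follows by inspecting the
entries of one triangular matrix, without estimating stochastic
integrals.

Only the proof is offered as new, and its ingredients have precedents.
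The rotating frame is common to the first two methods. The use of
isotropy behind \emph{ii)} is Newman's \cite{newman}. The equation in
\emph{iii)} is the Toda equation, whose relation with the QR
factorization is due to Symes \cite{symes}. Its right-hand side is the
finite step counterpart of the It\^o correction in the second method. It
also occurs in Ref.~\cite[App.~A]{iksz}, where the trace of its
derivative gives the Jacobian. The matrix estimates of
Sec.~\ref{exponents} are of a kind familiar from work on Oseledec's
theorem \cite{raghunathan,gso}.

Sec.~\ref{products} defines the process and the variables.
Sec.~\ref{noise} establishes \emph{i)--iii)}, and Sec.~\ref{mean}
computes the trace. The two theorems are deduced in Secs.~\ref{adapted}
and \ref{exponents}, and Sec.~\ref{examples} gives two examples. The
textbook facts on Lie algebras that are used are listed in the Appendix.

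\section{Continuous products on Lie groups}\label{products}

Let $G$ be a connected real semisimple Lie group with algebra $\fg$,
Killing form $B$ and Cartan involution $\theta$. Write the Cartan and
Iwasawa decompositions as
\[
\fg=\fk\oplus\fp=\fk\oplus\fs,\qquad \fs=\fa\oplus\fn .
\]
We assume $\fp\neq0$, since otherwise there are no dilations or shears.
The Cartan components of $X$ are denoted by $X_\fk$, $X_\fp$, and $\pi$
is the projection onto $\fs$ with kernel $\fk$. Thus
$\pi X=\pi X_\fp$.

As in Ref.~\cite{gamba}, the noise is specified by the positive definite
form
\begin{equation}\label{F}
F(X,Y)=\mu B(X,Y)+\nu B(X,\theta Y)
=(\mu+\nu)B(X_\fk,Y_\fk)+(\mu-\nu)B(X_\fp,Y_\fp),
\end{equation}
where $\nu<\mu<-\nu$. Let $\xi\in\fg$ be a Gaussian vector with density
proportional to $e^{-F(\xi,\xi)/2}$, and let $W$ be the Brownian motion
in $\fg$ for which $W(1)$ has the law of $\xi$. With $H_\rho\in\fa$ dual
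to the half sum $\rho$ of the positive restricted roots, put
\begin{equation}\label{Lambda}
\sigma^2=\frac1{\mu-\nu},\qquad \Lambda=\sigma^2H_\rho .
\end{equation}

Let $\epsilon$ be a negative power of $2$ and $t_j=j\epsilon$. On the
step $[t_{j-1},t_j)$ give $X(t)$ the constant value
$X_j=(W(t_j)-W(t_{j-1}))/\epsilon$. The $X_j$ are independent copies of
$\xi/\sqrt\epsilon$. The ordinary differential equation
$\dot gg^{-1}=X$, $g(0)=e$, defines a piecewise smooth path with
\[
g(t_j)=\exp(\epsilon X_j)\cdots\exp(\epsilon X_1).
\]
Factor it as $g=kan$. The variables of Ref.~\cite{gamba} are
\begin{equation}\label{variables}
K=\dot kk^{-1},\quad A=\dot aa^{-1},\quad M=\Ad(a)(\dot nn^{-1}),\quad
K^0=-\bigl(\Ad(k)M\bigr)_\fk .
\end{equation}
They become white noises in the limit, so we work with their integrals
\begin{equation}\label{U}
U(t)=\int_0^t\bigl(K-K^0,\;A+M\bigr)\,\dd t'\ \in\ \fk\times\fs .
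\end{equation}
The $\fa$-component of $U(t)$ is $\log a(t)$.

The continuous product is the limit $\epsilon\to0$. Its existence is the
Wong--Zakai theorem: if the vector fields $V_i$ are smooth and the
Stratonovich equation $\dd x=\sum V_i(x)\circ\dd W^i$ does not explode,
then the solutions of $\dot x=\sum V_i(x)X^i(t)$ converge to its solution
in probability, uniformly on bounded time intervals
(Ref.~\cite[Ch.~VI, \S7]{iw}, after embedding in Euclidean space and
cutting off the fields). Invariant equations on a Lie group do not
explode \cite{liao04}, and the integrand of (\ref{U}) is smooth in $g$
and linear in $X$. Hence the pair $(g,U)$ converges to a continuous
process, which is given by the same formul\ae\ in the Stratonovich sense.

\section{Decomposition of the noise}\label{noise}

Keep $\epsilon$ fixed and let $Z=\Ad(k^{-1})X$. Differentiation of
$g=kan$ gives
\[
X=K+\Ad(k)(A+M),\qquad\text{that is,}\qquad Z=k^{-1}\dot k+(A+M).
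\]
Take the Cartan component in $\fk$ of the first equation, and split the
second along $\fk\oplus\fs$:
\begin{equation}\label{split}
K-K^0=X_\fk,\qquad A+M=\pi Z,\qquad k^{-1}\dot k=Z-\pi Z .
\end{equation}

At the beginning of the $j$th step, $Z$ has the value
$Z_j=\Ad(k(t_{j-1})^{-1})X_j$. The rotation in this formula depends only
on $X_1,\dots,X_{j-1}$, and it preserves $\fk$, $\fp$ and $F$.
Conditionally on $X_1,\dots,X_{j-1}$, each of the vectors
\[
Z_j\qquad\text{and}\qquad X'_j=(X_j)_\fk+(Z_j)_\fp
\]
is therefore the image of $X_j$ under a fixed isometry of $F$, and has
the law of $X_j$. It follows that \emph{each of the sequences $(Z_j)$ and
$(X_j')$ consists of independent copies of $\xi/\sqrt\epsilon$.}

Inside the step $X$ is constant, so $\dot Z=[Z,k^{-1}\dot k]$. By
(\ref{split}) this is the Toda equation
\begin{equation}\label{toda}
\dot Z=[\pi Z,Z].
\end{equation}
Consequently $\ddot Z$ is a homogeneous cubic polynomial in $Z$. Since
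rotations preserve the norm, $|Z|=|X_j|$ throughout the step, and
Taylor's formula gives\footnote{Ref.~\cite{gamba} discretizes
(\ref{variables}) by a midpoint rule, which leads to the same limit.
There $\epsilon A_j$ is exactly the integral of $A$ over the step, and
$e^{\epsilon A_j/2}e^{\epsilon M_j}e^{\epsilon A_j/2}
=s(t_j)s(t_{j-1})^{-1}$ with $s=an$. On taking logarithms, for small
$\epsilon|X_j|$, one finds that $\epsilon(A_j+M_j)$ differs from the
integral of $A+M$ by $O(\epsilon^3|X_j|^3)$, the size of the remainder
in (\ref{taylor}).}
\begin{equation}\label{taylor}
\int_{t_{j-1}}^{t_j}Z\,\dd t
=\epsilon Z_j+\frac{\epsilon^2}2\,[\pi Z_j,Z_j]+R_j,
\qquad |R_j|\le c\,\epsilon^3|X_j|^3 .
\end{equation}
The constant $c$ depends only on $\fg$, and the bound holds for every
value of $X_j$.

\section{Mean value of the commutator}\label{mean}

The second term of (\ref{taylor}) is averaged by means of the identity
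\begin{equation}\label{trace}
\av{[\pi\xi,\xi]}=2\Lambda .
\end{equation}
To prove it, let $(P_i)$ be any $B$-orthonormal basis of $\fp$. The
components $\xi_\fk$, $\xi_\fp$ are independent and centered, and
$\pi\xi=\pi\xi_\fp$. The left-hand side of (\ref{trace}) is thus
$\sigma^2Q$, with
\[
Q=\sum_i[\pi P_i,P_i]=\sum_i[\pi P_i-P_i,P_i]\ \in\ [\fk,\fp]\subset\fp .
\]
For $Y\in\fs$ the operator $\ad(Y)\circ\pi$ vanishes on $\fk$ and acts as
$\ad(Y)$ on the subalgebra $\fs$. Computing its trace first along
$\fk\oplus\fp$ and then along $\fk\oplus\fs$, we get
\[
B(Y,Q)=\sum_iB\bigl([Y,\pi P_i],P_i\bigr)
=\Tr\bigl(\ad(Y)\circ\pi\bigr)=\Tr\bigl(\ad(Y)|_\fs\bigr).
\]
The last trace is $2\rho(Y)$ for $Y\in\fa$ and zero for $Y\in\fn$. In
both cases it equals $B(Y,2H_\rho)$. So $Q-2H_\rho$ is $B$-orthogonal to
$\fs$, and also to $\fk$ because it lies in $\fp$. Hence $Q=2H_\rho$,
which is (\ref{trace}).

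\section{Statistics of the adapted variables}\label{adapted}

It remains to add up the steps.

\begin{theorem}\label{gauss}
For the continuous product of Sec.~\ref{products}, the time integrals of
$K-K^0$, $A-\Lambda$ and $M$ are independent centered Brownian motions in
$\fk$, $\fa$ and $\fn$. Their inverse covariances per unit time are,
respectively, the quadratic forms
\begin{equation}\label{forms}
(\mu+\nu)B(Y,Y),\qquad (\mu-\nu)B(H,H),\qquad
-\frac{\mu-\nu}2B(E,\theta E),
\end{equation}
where $Y\in\fk$, $H\in\fa$, $E\in\fn$.
\end{theorem}

\begin{proof}
Fix a dyadic time $t$, and take $\epsilon$ so small that $t/\epsilon$ is
an integer. Sum (\ref{taylor}) over $j\le t/\epsilon$. The commutator
terms are independent. Each has mean $\epsilon\Lambda$, by
(\ref{trace}), and variance $O(\epsilon^2)$. Each remainder has
$\av{|R_j|}=O(\epsilon^{3/2})$. Set $\Pi X=(X_\fk,\pi X)$, so that
$\Pi X'_j=((X_j)_\fk,\pi Z_j)$. Then (\ref{split}) gives
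\begin{equation}\label{sum}
U(t)=\Pi\sum_{j\le t/\epsilon}\epsilon X'_j+(0,\Lambda t)+r(t),
\qquad \av{|r(t)|}\le c'\sqrt\epsilon\,\bigl(\sqrt t+t\bigr),
\end{equation}
with $c'$ independent of $t$ and $\epsilon$. The partial sums of the
$\epsilon X'_j$ have exactly the joint law of the $W(t_j)$. As
$\epsilon\to0$, the limit of $U$ therefore has the same joint
distributions as $\Pi W(t)+(0,\Lambda t)$ at dyadic times, and by
continuity at all times.

The inverse of $\Pi$ sends $(Y,H+E)$ to $Y+H+\frac12(E-\theta E)$. Since
$B(\fs,\fn)=0$ and $B$ is $\theta$-invariant, the value of the quadratic
form $F$ at this vector is the sum of the three expressions
(\ref{forms}). This gives both the independence and the covariances.
\end{proof}

In the language of path integrals, $A$ and $M$ have the weight
\[
\exp\Bigl\{-\frac12\int\Bigl[(\mu-\nu)B(A,A)-2\rho(A)
-\frac{\mu-\nu}2B(M,\theta M)\Bigr]\dd t\Bigr\}.
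\]
If $A=\sum A^lH_l$ in a basis of $\fa$, and $\Gamma$ is the inverse of
the matrix $B(H_l,H_m)$, then
\[
\av{A^l(t)}=\sigma^2\sum_m\Gamma^{lm}\rho(H_m),\qquad
\av{A^l(t)A^m(t')}_{\mathrm c}=\sigma^2\,\Gamma^{lm}\delta(t-t').
\]
These are the formul\ae\ of Ref.~\cite[Sec.~6]{gamba}.

\section{Statistics of shears and Lyapunov exponents}\label{exponents}

From now on $g=kan$ is the continuous product. Let $T$ be a
representation of $G$ on a Euclidean or Hermitian space of finite
dimension $D$. As in Ref.~\cite{gamba}, the scalar product is taken so
that the differential $\tau$ of $T$ satisfies
$\tau(X)^\dagger=-\tau(\theta X)$. Let $\mathbf f_i(t)$ be orthonormal
eigenvectors of $T(g)^\dagger T(g)$, with eigenvalues
$e^{2t\lambda_i(t)}$ in decreasing order.

The operators $T(k)$ are unitary, and there is an orthonormal basis
$(\mathbf v_i)$ with $\tau(H)\mathbf v_i=w_i(H)\mathbf v_i$ for
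$H\in\fa$. Number it so that the quantities $\ell_i=w_i(\Lambda)$ are
nonincreasing. Then $T(a(t))$ is diagonal with entries $e^{y_i(t)}$,
where $y_i(t)=w_i(\log a(t))$. By Theorem \ref{gauss}, $(y_i)$ is a
Brownian motion with drift:
\begin{equation}\label{y}
\av{y_i(t)}=\ell_it,\qquad
\av{y_i(t)y_j(t)}_{\mathrm c}=\sigma^2B(H_{w_i},H_{w_j})\,t .
\end{equation}
In particular $y_i(t)=\ell_it+o(t)$ almost surely.

Let $\gamma$ be the least value of $\alpha(\Lambda)$ over the positive
restricted roots $\alpha$; it is positive (see the Appendix). A vector in
the root space of $\alpha$ raises weights by $\alpha$. Hence every
$n\in\exp\fn$ satisfies
\begin{equation}\label{triangular}
\bigl(T(n)-1\bigr)_{pq}=0\qquad\text{unless}\quad\ell_p-\ell_q\ge\gamma .
\end{equation}
We also use the usual moment bound for linear
equations,\footnote{Here is a proof at finite $\epsilon$. The matrix
$h=\exp(\sqrt\epsilon\,\tau(\xi))$ has $L=\av h=1+O(\epsilon)$ and
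$\av{h^\dagger h}=1+O(\epsilon)$, because $\xi$ is a centered Gaussian.
So for a fixed vector $\mathbf v$, both $\|L^{\pm j}\|$ and
$\av{\|T(g(t_j))\mathbf v\|^2}$ are bounded for $j\le1/\epsilon$,
uniformly in small $\epsilon$. Apply Doob's inequality to the martingale
$L^{-j}T(g(t_j))\mathbf v$, and then Fatou's lemma as $\epsilon\to0$.}
\begin{equation}\label{moment}
\Bigl\langle\,\sup_{0\le t\le1}\|T(g(t))\|^2\Bigr\rangle<\infty .
\end{equation}

\begin{theorem}\label{lyap}
For the continuous product of Sec.~\ref{products} and a representation
$T$ as above, the following hold almost surely.
\begin{enumerate}
\item[i)] The shear $n(t)$ has a limit $n_\infty$, and
$\|T(n(t))-T(n_\infty)\|\le e^{-\gamma t+o(t)}$.
\item[ii)] There is a finite random constant $C$ such that
$|\lambda_i(t)-y_i^\downarrow(t)/t|\le C/t$ for all $i$ and $t>0$, where
$(y_i^\downarrow)$ is the decreasing rearrangement of $(y_i)$. In
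particular $\lambda_i(t)\to\ell_i$.
\item[iii)] If $\ell_r>\ell_{r+1}$, the span of
$\mathbf f_1(t),\dots,\mathbf f_r(t)$ converges exponentially fast to
$T(n_\infty)^\dagger\spn(\mathbf v_1,\dots,\mathbf v_r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the symbol $T$.

\emph{i)} For an integer $m$, the path $g(m+\,\cdot\,)g(m)^{-1}$ has the
law of $g$. By (\ref{moment}) and the Borel--Cantelli lemma, the matrix
\[
a(t)\,n(t)n(m)^{-1}a(m)^{-1}=k(t)^{-1}\,g(t)g(m)^{-1}\,k(m)
\]
has norm at most $m$ for all large $m$ and all $t\in[m,m+1]$. Its
$(p,q)$ entry gives
\[
\bigl|\bigl(n(t)n(m)^{-1}\bigr)_{pq}\bigr|\le m\,e^{y_q(m)-y_p(t)}
=e^{-(\ell_p-\ell_q)m+o(m)} .
\]
Together with (\ref{triangular}), this shows that
\[
\delta_m=\sup_{m\le t\le m+1}\|n(t)n(m)^{-1}-1\|\le e^{-\gamma m+o(m)} .
\]
Therefore $\|n(m)\|\le C_0=\prod_l(1+\delta_l)<\infty$, and
$\|n(t)-n(m)\|\le C_0\delta_m$ on $[m,m+1]$. Summation over $m$ gives the
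convergence of the matrices at the stated rate. Convergence in the group
follows from the case $T=\Ad$, since $\ad$ is injective and
$\ad(\log n)$ is a polynomial in $\Ad(n)$.

\emph{ii)} By \emph{i)}, $\|n(t)^{\pm1}\|\le e^C$ for all $t$, with $C$
finite. By the min--max principle, the ordered singular values of $kan$
and of $a$ differ by factors between $e^{-C}$ and $e^C$.

\emph{iii)} Let $\mathbf u$ be a unit vector in
$V_t=n(t)^{-1}\spn(\mathbf v_{r+1},\dots,\mathbf v_D)$. For $i\le r$,
\[
|(\mathbf f_i,\mathbf u)|\le e^{-t\lambda_i}\|g\mathbf u\|
=e^{-t\lambda_i}\|an\mathbf u\|\le e^{-(\ell_r-\ell_{r+1})t+o(t)} .
\]
Thus $\spn(\mathbf f_1,\dots,\mathbf f_r)$ is exponentially close to the
$r$-dimensional space
$V_t^\perp=n(t)^\dagger\spn(\mathbf v_1,\dots,\mathbf v_r)$, which
converges exponentially fast by \emph{i)}.
\end{proof}

Since $T(n)$ is upper unitriangular, the volume spanned by
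$T(g)\mathbf v_1,\dots,T(g)\mathbf v_r$ equals $e^{y_1+\dots+y_r}$. The
exponents defined through these volumes are therefore exactly Gaussian at
every finite time. For the $\lambda_i(t)$, part \emph{ii)} shows that the
$\sqrt t\,(\lambda_i(t)-\ell_i)$ are asymptotically centered Gaussian
with covariance $\sigma^2B(H_{w_i},H_{w_j})$, provided distinct weights
take distinct values at $\Lambda$. Otherwise the limit is the same
Gaussian vector, sorted within each group of equal $\ell_i$.

\section{Examples}\label{examples}

\paragraph*{Traceless real matrices.}
For $\mathfrak{sl}(d,\mathbf R)$ one has $B(X,Y)=2d\Tr XY$, and $\fs$
consists of the traceless upper triangular matrices. The matrix $\pi Z$
has the same diagonal as $Z$, and entries $Z_{ij}+Z_{ji}$ for $i<j$. The
diagonal of (\ref{toda}) reads
\[
\dot Z_{ii}=\sum_{j>i}(Z_{ij}+Z_{ji})Z_{ji}
-\sum_{j<i}(Z_{ij}+Z_{ji})Z_{ij}.
\]
For $Z=\xi$ each summand has mean $\sigma^2/(2d)$, so the diagonal of
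(\ref{trace}) amounts to counting $d-i$ plus signs and $i-1$ minus signs.
In the defining representation,
\[
\ell_i=\frac{d+1-2i}{4d(\mu-\nu)},\qquad
\av{y_i(t)y_j(t)}_{\mathrm c}
=\frac t{2d(\mu-\nu)}\Bigl(\delta_{ij}-\frac1d\Bigr).
\]

\paragraph*{Real symplectic matrices.}
For $\mathfrak{sp}(d,\mathbf R)$, acting on $\mathbf R^{2d}$, the
elements of $\fa$ are
$H=\mathrm{diag}(h_1,\dots,h_d,-h_1,\dots,-h_d)$. One has
$B(H,H)=4(d+1)\sum h_i^2$ and $\rho(H)=\sum(d+1-i)h_i$. Hence, for
$i,j\le d$,
\[
\ell_i=\frac{d+1-i}{4(d+1)(\mu-\nu)},\qquad
\av{y_i(t)y_j(t)}_{\mathrm c}=\frac{t\,\delta_{ij}}{4(d+1)(\mu-\nu)},
\]
and $y_{2d+1-i}=-y_i$. Both examples agree with
Ref.~\cite[Sec.~7]{gamba}.

\appendix
\section{Semisimple Lie algebras}

The following facts can be found in Ref.~\cite[Ch.~VI]{knapp}.

The Killing form $B(X,Y)=\Tr(\ad X\ad Y)$ is nondegenerate, is preserved
by automorphisms, and satisfies $B(X,[Y,Z])=B([X,Y],Z)$. A Cartan
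involution $\theta$ is an involutive automorphism for which
$|X|^2=-B(X,\theta X)$ is positive definite. For this scalar product
$(\ad X)^\dagger=-\ad(\theta X)$. The eigenspaces $\fk$ and $\fp$ of
$\theta$, for the eigenvalues $+1$ and $-1$, are $B$-orthogonal, and
$[\fk,\fp]\subset\fp$. If $k$ lies in the connected subgroup $\mathcal K$
with algebra $\fk$, then $\Ad(k)$ preserves $\fk$, $\fp$, $B$ and the
norm.

Let $\fa$ be a maximal Abelian subspace of $\fp$. For a linear form $w$
on $\fa$, the vector $H_w\in\fa$ is defined by $B(H_w,H)=w(H)$. The
restricted roots $\alpha$ are the nonzero joint eigenvalues of $\ad(\fa)$
on $\fg$; their eigenspaces have dimensions $m_\alpha$. The sum $\fn$ of
the eigenspaces of the positive roots is a subalgebra, and $\ad Y$ is
nilpotent for $Y\in\fn$. The subalgebra $\fs=\fa\oplus\fn$ is
complementary to $\fk$, and $B(\fs,\fn)=0$. By definition
\[
2\rho(H)=\sum_{\alpha>0}m_\alpha\,\alpha(H)
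=\Tr\bigl(\ad(H)|_\fs\bigr),\qquad H\in\fa .
\]
Iwasawa's theorem states that $(k,H,E)\mapsto k\exp H\exp E$ is a
diffeomorphism from $\mathcal K\times\fa\times\fn$ onto $G$.

The reflection in a simple root $\alpha$ preserves multiplicities and
permutes the positive roots other than $\alpha$ and $2\alpha$. It
therefore sends $\rho$ to $\rho-(m_\alpha+2m_{2\alpha})\alpha$, so that
\[
2\alpha(H_\rho)=(m_\alpha+2m_{2\alpha})\,|H_\alpha|^2>0 .
\]
Every positive root is a sum of simple ones, and this gives $\gamma>0$ in
Sec.~\ref{exponents}.

\end{document}
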